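# Branch Codes Give an Exponential Speedup in Deterministic Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a piecewise-smooth function produces a branch code, the list of outcomes of the comparisons made during the evaluation. Luo asked whether recording these codes leads to more efficient optimization methods. We prove that the gain for deterministic methods can be exponential. For Lipschitz objectives evaluated with at most $s$ comparisons of bounded degree, we give a deterministic method that finds Goldstein stationary points at the dimension-free rate of randomized methods, up to logarithms and a polynomial in $s$. For affine comparisons and branches, at constant accuracy, the optimal number of queries is $\Theta(s)$ with codes and $\Theta(2^s)$ without them. For straight-line programs built from smooth operations and $s$ absolute values, we show that codes are unnecessary: a deterministic black-box method attains the smooth rate $\epsilon^{-2}$, again up to logarithms and a polynomial in $s$.

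## 1 Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is $G$-Lipschitz and the starting point satisfies $f(x^0)-\inf f\le\Delta$. We assume neither convexity nor smoothness. We do assume that $f$ is evaluated by a program that makes at most $s$ comparisons, so it may have $2^s$ smooth branches.

Let $\partial f$ be the Clarke subdifferential. Following Goldstein [2], a point $x$ is *$(\delta,\epsilon)$-stationary* if the set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$$
contains a vector of norm at most $\epsilon$. We count the evaluations needed to find such a point, and write
$$N=\frac{\Delta G^2}{\delta\epsilon^3}.$$

### 1.1 Motivation

Luo [1] observed that the outcomes of the comparisons are a free by-product of evaluating $f$, and asked whether an algorithm can profit from recording them. The method BIGD of [1] keeps one point for each code it has seen. The evidence that this helps is numerical, and no global complexity bound is given. Exponentially many branches are identified there as a difficulty for all nonsmooth methods.

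BIGD uses a code only as a name. A code also has an order: two points whose codes share a long prefix follow the same execution for a long time. A line search can use the length of this prefix to measure its progress. This leads to the first two of our three results.

1. With codes, a deterministic method needs $\tilde O(s^2DN)$ queries in every dimension, where $D$ bounds the degree of the comparisons. For affine comparisons the bound is $\tilde O(sN)$ (Theorem 3.1).
2. For affine comparisons and branches, at constant accuracy, the deterministic complexity is $\Theta(s)$ with codes. It is $\Theta(2^s)$ if codes are hidden or can only be tested for equality. A gap between polynomial and exponential dependence on $n$ also holds (Theorem 4.1).
3. This gap requires rule-based operators, such as table lookups. If all nonsmoothness comes from $\max$, $\min$ and $|\cdot|$ in a straight-line program, a deterministic black-box method needs only $\tilde O(s^2N)$ queries. For small $\delta$ it needs $\tilde O(s^4\Delta/(\delta\epsilon))$ (Theorem 5.1).

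### 1.2 Review of related works

Getting close to a point with a small Clarke subgradient can take exponentially many queries [5], so complexity results usually concern Goldstein stationarity. Randomized methods reach it in $O(N)$ queries [3, 4], which is optimal for zero-respecting methods [6]. Deterministic methods have no dimension-free guarantee [7, 8]. Kornowski [9] and Ding and Yuan [10] recently proved that they need exponentially many queries in $n$.

The closest positive results are those of Kong and Lewis [11] and Jordan et al. [7]. The deterministic bound in [11] is linear in a nonconvexity modulus $\Gamma$. This modulus is of order $2^s$ for a sawtooth built from $s$ nested absolute values. In [7], smooth functions are handled with logarithmic dependence on the smoothness constant. Arithmetic circuits with ReLU gates are handled there by smoothing every gate, which requires the circuit itself.

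Methods for unknown smooth pieces [12, 13] assume convexity or weak convexity, and their bounds are polynomial in the number of pieces. Piecewise linearization [14] uses the derivatives of all intermediate switching variables. Software that records branch outcomes during automatic differentiation is described in [15].

**Table 1.** Comparison of related works.

| Work | Functions | Information | Deterministic | Queries |
|---|---|---|---|---|
| [3, 4] | Lipschitz | first order | no | $O(N)$ |
| [9, 10] | Lipschitz | first order | yes | at least $e^{\Omega(n)}$ |
| [11] | modulus $\Gamma$ | directional subgradients | yes | $O((1+\Gamma/\epsilon)N)$ |
| [7] | ReLU arithmetic circuits | the circuit | yes | $\tilde O(\mathrm{poly}(\text{size})N)$ |
| Theorem 3.1 | $s$ comparisons | first order and codes | yes | $\tilde O(s^2DN)$ |
| Theorem 5.1 | $s$ absolute values | first order | yes | $\tilde O(s^2N)$; $\tilde O(s^4\Delta/(\delta\epsilon))$ for small $\delta$ |

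Several of our ingredients are known. The outer loop comes from [2, 3, 17], and plain bisection from [11, 16, 18]. The lower bounds use the resisting oracle of [7, 8]. Searching for a Goldstein descent direction by cutting planes is due to [4], and our version uses Shor's space dilation [19]. Cutting planes that adapt to low-dimensional gradients are studied for convex problems in [24].

## 2 Encoding by ordered branch codes

Throughout, $s,D\ge1$, $0<\epsilon\le G$ and $\delta\epsilon\le\Delta$. We put
$$c=\epsilon/32,\qquad \log^+t=\log(2+t).$$
A query at $x$ returns $f(x)$ and a vector $g(x)\in\partial f(x)$.

**Definition 2.1.** Let a test $\beta_\pi:\mathbb R^n\to\{0,1\}$ be given for each binary word $\pi$ of length less than $s$. The *code* $\theta(x)\in\{0,1\}^s$ is defined by
$$\theta_{j}(x)=\beta_{\theta_1(x)\cdots\theta_{j-1}(x)}(x).$$
The tests form an *$(s,D,L)$-encoding* of $f$ if:

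1. Each test changes value at most $D$ times along any line.
2. Whenever $\theta(x)=\theta(y)$,
$$|f(y)-f(x)-\langle g(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.$$

A *coded* query also returns $\theta(x)$. The algorithm knows the parameters, but sees neither the tests nor the quantities they compare. Short executions are padded with constant tests.

For a test $p(x)\ge0$, Condition 1 holds with $D=\deg p$ if $p$ is a polynomial, and with $D=2$ if $p$ is convex or concave. Condition 2 holds if each code selects a branch function with $L$-Lipschitz gradient and $g$ is that gradient.

In the setting of [1], gradients of active branches belong to $\partial f$. Section 3 uses this membership only to bound $\|g\|$ and to interpret the final certificate. All our queries lie within $33\Delta/\epsilon$ of $x^0$, so the assumptions are needed only there.

**Example 2.1.** The enhanced Chained Crescent II function of [1], evaluated from the innermost operator outward, has $s=3(n-1)$ and $D=2$.

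**Example 2.2.** In a ReLU network with $k$ layers, fix the outcomes of the earlier ReLUs. The next preactivation is then affine in the input and polynomial of degree at most $k$ in the weights. Condition 1 therefore holds with $D=1$ for optimization over inputs and with $D=k$ for training.

**Proposition 2.1.** Let $m,n\ge2$. A continuous selection of $m$ affine functions on $\mathbb R^n$ has an $(n^{O(1)}\log m,1,0)$-encoding, for a suitable choice of $g$.

*Proof.* We use the point location theorem of Meiser [20]; see also [21]. For any $k\ge2$ hyperplanes in $\mathbb R^n$, it gives a decision tree of depth $n^{O(1)}\log k$ that tests signs of affine functions and determines the position of its input relative to every hyperplane.

Apply it to the hyperplanes on which two of the $m$ functions agree, and replace each sign test by two binary tests. By continuity, $f$ is affine on the closure of each open cell of this arrangement. The points reaching a given leaf lie in one face. Choose an open cell whose closure contains that face, and let $g$ be the gradient of $f$ on the cell. ∎

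## 3 A deterministic descent method with branch codes

The method alternates between testing a direction and searching for a subgradient that explains its failure. Given a point $x$ and a unit vector $d$, call $t\in[0,\delta]$ a *hit* if
$$\langle g(x-td),d\rangle\le3c.$$

**Algorithm 1.** Start at $x=x^0$.

1. Set $v=g(x)$.
2. If $\|v\|\le\epsilon$, return $x$. Otherwise set $d=v/\|v\|$.
3. If $f(x-\delta d)\le f(x)-c\delta$, replace $x$ by $x-\delta d$ and go to Step 1.
4. Find a hit $t$. Replace $v$ by the shortest vector on the segment from $v$ to $g(x-td)$, and go to Step 2.

By the standard Proposition A.1, the algorithm returns a $(\delta,\epsilon)$-stationary point after $O(N)$ passes through Step 3. It remains to carry out Step 4 deterministically.

Fix $x$ and $d$ for which the test in Step 3 fails, and identify $t$ with the point $x-td$. Put
$$\psi(t)=f(x-td)+2ct.$$
The *slope* of an interval $[a,b]$ is $(\psi(b)-\psi(a))/(b-a)$, and "steeper" means "of larger slope". The slope of $[0,\delta]$ exceeds $c$, and no slope exceeds $2G$. If an interval is cut into equal pieces, its slope is the mean of their slopes.

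*Plain bisection* repeatedly keeps the steeper half. Every search below queries the endpoints of all intervals it creates, and stops at the first hit.

**Lemma 3.1.** Suppose $a<b$ have the same code, $L(b-a)\le2c$, and $[a,b]$ has nonnegative slope. Then $a$ is a hit.

*Proof.* Otherwise Condition 2 gives
$$\psi(b)-\psi(a)<(-3c+2c)(b-a)+\tfrac L2(b-a)^2\le0. \qquad ∎$$

We therefore look for a short interval of positive slope whose endpoints have the same code. Since any positive slope suffices, we can give up slope in exchange for agreement of the codes.

**Algorithm 2 (biased bisection, for $D=1$).** Start with $[0,\delta]$. Given an interval $[a,b]$ of slope $\rho$, query its midpoint and proceed as follows.

1. If $a$ and $b$ have the same code, keep the steeper half.
2. Otherwise let $j$ be the first position where their codes differ. Call a half *aligned* if its endpoints agree in position $j$. Keep the aligned half if its slope is at least $\rho/2$, and the other half if not.

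**Proposition 3.1.** If $D=1$, Algorithm 2 finds a hit in $O\big(s+\log^+(G/\epsilon)+\log^+(L\delta/\epsilon)\big)$ queries.

*Proof.* A test that agrees at $a$ and $b$ is constant between them. Hence the midpoint shares the common prefix of the endpoints, and this prefix never shortens.

Keeping the aligned half lengthens the prefix and at worst halves the slope. This happens at most $s$ times. Keeping the other half multiplies the slope by at least $3/2$. If that happens $k$ times, then $c\,2^{-s}(3/2)^k\le2G$.

So the codes agree after $O(s+\log^+(G/\epsilon))$ steps. The slope stays positive and the length halves at each step. Lemma 3.1 finishes the proof. ∎

For $D>1$, the midpoint may disagree with both endpoints in an early position, which would undo the progress made. We protect against this by following many intervals at once. Only a few of them can be spoiled, because the tests along one execution change value at most $sD$ times in total.

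**Algorithm 3 (beam search, for any $D$).** Put $K=12sD$. Apply plain bisection until the length $h$ satisfies $Lh\le2c$, and start a phase with the resulting interval.

A *phase* starts with an interval of slope $\rho$ and cuts it into $K$ equal intervals. These form the beam $\mathcal B_0$. If the phase ever creates an interval of slope at least $2\rho$, abandon it and start a new phase with that interval. Otherwise perform the following round for $j=1,\dots,s$.

1. The *type* of $I\in\mathcal B_{j-1}$ is bit $j$ of the code of its left endpoint. Initially $I$ consists of one piece. Declare $I$ *mixed*, and delete it, as soon as two endpoints of its pieces differ in their first $j$ bits.
2. Treat each type separately. While at least $D$ intervals of the type survive and they have fewer than $K$ pieces in total, halve all their pieces. If fewer than $D$ survive, delete those as well.
3. Among the types with survivors, choose one whose survivors have the largest mean slope. Its $K$ steepest pieces form $\mathcal B_j$.

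**Proposition 3.2.** Algorithm 3 finds a hit in $O\big(s^2D\log^+(G/\epsilon)+\log^+(L\delta/\epsilon)\big)$ queries.

*Proof.* Consider one phase. By induction, $\mathcal B_j$ consists of $K$ equally long intervals with disjoint interiors. Their endpoints share a prefix $\pi_j$ of length $j$, and $\pi_j$ extends $\pi_{j-1}$.

*Claim 1. At most $3sD=K/4$ intervals are deleted during the phase.*

A mixed interval in round $j$ contains a point whose first $j$ bits differ from those of its left endpoint. Consider the first position where they differ. It shows that one of the tests $\beta_{\pi_0},\dots,\beta_{\pi_{j-1}}$ is nonconstant on the interval.

Later beams lie inside the survivors, so all intervals deleted in the phase have disjoint interiors. By Condition 1, each test is nonconstant on at most $D$ of them. At most $s$ tests are involved, so at most $sD$ intervals are mixed. Step 2 deletes fewer than $2D$ further intervals per round. This proves the claim.

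In particular, every round has a type with survivors. That type has at least $K$ pieces, so Step 3 is well defined.

*Claim 2. The mean slope $\mu_j$ of $\mathcal B_j$ is at least $\rho/2$.*

Let $q_j$ intervals be deleted in round $j$. Each has slope below $2\rho$, so the slopes of the survivors sum to at least $K\mu_{j-1}-2\rho q_j$. There are at most $K$ survivors, and neither choice in Step 3 lowers the mean. Hence
$$\mu_j\ge\mu_{j-1}-2\rho q_j/K$$
whenever the right side is positive. Since $\mu_0=\rho$ and $\sum_jq_j\le K/4$, the claim follows by induction.

*Claim 3. The phase uses at most $11sK$ queries.*

Before a halving, at least $D$ intervals share fewer than $K$ pieces equally. So every interval ends its round with fewer than $2K/D$ pieces, and the survivors of each type end with at most $2K$ pieces in total. The number of queries is therefore at most
$$K+4sK+3sD\cdot\frac{2K}{D}\le11sK.$$

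If a phase completes round $s$, then $\mathcal B_s$ contains an interval of positive slope whose endpoints have the same code. By Lemma 3.1 a hit has been queried. Each new phase at least doubles $\rho$, and $c\le\rho\le2G$. There are thus $O(\log^+(G/\epsilon))$ phases. ∎

**Theorem 3.1.** Let $f$ have an $(s,D,L)$-encoding. Algorithm 1 with the search of Algorithm 3 is deterministic and returns a $(\delta,\epsilon)$-stationary point after
$$O\!\left(\frac{\Delta G^2}{\delta\epsilon^3}\Big(s^2D\log^+\frac G\epsilon+\log^+\frac{L\delta}\epsilon\Big)\right)$$
coded queries. If $D=1$ and Algorithm 2 is used, the bound is
$$O\!\left(\frac{\Delta G^2}{\delta\epsilon^3}\Big(s+\log^+\frac G\epsilon+\log^+\frac{L\delta}\epsilon\Big)\right).$$

*Proof.* Combine Propositions 3.1, 3.2 and A.1. ∎

The theorem needs no kink qualification and no bound on the number of branches meeting at a point. Branch regions may be arbitrarily thin, and the constants inside the tests may be arbitrarily large.

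## 4 Lower bounds and the value of the codes

Let $\mathcal F(s,n)$ be the class of $9$-Lipschitz functions on $\mathbb R^n$ with $f(0)-\inf f\le1$, each equipped with an $(s,1,0)$-encoding. In this section the task is to find a $(1/10,1/2)$-stationary point.

A *label-only* algorithm receives $f(x)$, $g(x)$ and the germ of $f$ at $x$. It is also told which earlier queries have the same code as $x$. This model includes black-box methods, and methods such as BIGD that use codes as names.

All our lower bounds use the same answers. Fix a unit vector $e$, and answer a query at $x_i$ with the germ of $x\mapsto\langle e,x-x_i\rangle$. Run a deterministic algorithm for at most $q$ queries. List the origin, the queries and the output, if any, as distinct points $x_1=0,\dots,x_T$ with $T\le q+2$. Put $\tau_i=\langle e,x_i\rangle$.

**Lemma 4.1.** Let $u\perp e$ and $\|u\|\le1$. Let $\omega:\mathbb R^n\to\mathbb R$ be constant along the direction $e+u$ and equal to $\tau_i$ near each $x_i$. Suppose that
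$$f(x)=\max\{\langle e,x\rangle-\omega(x),\,-1\}$$
is $9$-Lipschitz. Then $f$ has the reported germs, $f(0)-\inf f\le1$, and no $x_i$ is $(1/10,1/2)$-stationary.

*Proof.* The first two statements are immediate. Within distance $1/10$ of $x_i$ we have $f\ge-9/10$, so there $f$ increases at rate exactly $1$ along $e+u$. Every $g\in\partial_{1/10}f(x_i)$ therefore satisfies $\langle g,e+u\rangle=1$, and hence $\|g\|\ge1/\sqrt2$. ∎

Exponential lower bounds in $n$ are known for general Lipschitz functions [9, 10]. For part (b) below we need hard functions that also have short encodings, so we give a direct construction.

**Theorem 4.1.**

(a) For $n\ge2^s$, the deterministic query complexity of $\mathcal F(s,n)$ is $\Theta(s)$ for coded algorithms and $\Theta(2^s)$ for label-only algorithms.

(b) There is an integer $C$ such that the deterministic query complexity of $\mathcal F(n^C,n)$ is $O(n^C)$ for coded algorithms and $\Omega(2^{n/2})$ for label-only algorithms.

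*Proof.* **Upper bounds.** The coded bounds follow from Theorem 3.1.

Without codes, use plain bisection in Algorithm 1. Each code occupies an interval of the search segment, so fewer than $2^s$ discarded halves have endpoints with different codes. Until a hit is found, every other discarded half has negative slope by Lemma 3.1. Discarding it at least doubles the current slope, which can happen only $O(1)$ times. The total is $O(2^s)$ queries.

**The function for (a).** Let $T\le n-2$, and choose a unit vector $u$ orthogonal to $e,x_1,\dots,x_T$. Put $z(x)=\langle e-u,x\rangle$. Then $z(x_i)=\tau_i$, and $z$ is constant along $e+u$.

Let $\eta$ be a quarter of the smallest distance between distinct values $\tau_i$, or $1$ if they all coincide. Define a continuous staircase $\chi:\mathbb R\to\mathbb R$ as follows. It equals $\tau_i$ on each *plateau* $[\tau_i-\eta,\tau_i+\eta]$, is affine between consecutive plateaus, and has slope $1$ on the two unbounded intervals. All its slopes lie in $[0,2]$, so Lemma 4.1 applies to $\omega=\chi\circ z$.

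To evaluate $f$, locate $z(x)$ among the at most $2T+1$ intervals of $\chi$, and use one more affine test for the maximum. Each resulting region is convex with nonempty interior, and $f$ is affine on it. Taking $g$ to be the gradient of that affine function gives Condition 2 with $L=0$.

**Label-only bound in (a).** Report that $x_i$ and $x_j$ have the same code exactly when $\tau_i=\tau_j$. If $T\le2^{s-2}-1$, binary search locates $z(x)$ with $s-1$ affine tests. This encoding agrees with the reports. So $f\in\mathcal F(s,n)$, and the algorithm fails on it.

**Coded bound in (a).** Locate $z(x)$ by a scan instead. For $k=1,\dots,T$, test $z(x)\ge\tau_k-\eta$ and $z(x)>\tau_k+\eta$, and stop as soon as $z(x)$ lies on the plateau. If the scan never stops, its outcomes identify the interval containing $z(x)$. At most $2T+1$ tests are used in all.

At $x_i$ the scan stops by step $i$, and its outcomes depend only on the order relations among $\tau_1,\dots,\tau_i$. The code can therefore be reported when $x_i$ is queried, before $u$ and $\eta$ are chosen. The algorithm fails whenever $2T+1\le s$.

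**Label-only bound in (b).** Report that all queries have different codes. Adding a point if necessary, assume $T\ge2$, and suppose $T^2\le2^{n-1}$. Let $P$ be the orthogonal projection onto $e^\perp$.

A maximal $1/2$-separated subset of the unit ball of $e^\perp$ has at least $2^{n-1}$ points, by comparison of volumes. There are fewer than $T^2$ vectors
$$\frac{P(x_i-x_j)}{\tau_i-\tau_j},\qquad\tau_i\ne\tau_j,$$
and each is at distance less than $1/4$ from at most one point of the subset. Choose a point $u$ of the subset at distance at least $1/4$ from all of them.

The linear map $y(x)=Px-\langle e,x\rangle u$ is $\sqrt2$-Lipschitz and constant along $e+u$. The points $y_i=y(x_i)$ are distinct, and
$$|\tau_i-\tau_j|\le4\|y_i-y_j\|.$$
Fix $0<\eta<\min_{i\ne j}\|y_i-y_j\|$, and define
$$\nu(w)=\max_{i\ne j}\frac{\langle y_i-y_j,w\rangle}{\|y_i-y_j\|},\qquad
\omega(x)=\min_i\Big(\tau_i+\max\{0,\,5\nu(y(x)-y_i)-\eta\}\Big).$$
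Near $x_j$, term $j$ of the minimum equals $\tau_j$. At $x_j$, each term $i\ne j$ is at least $\tau_i+5\|y_j-y_i\|-\eta>\tau_j$. So $\omega=\tau_j$ near $x_j$. Since $1+5\sqrt2<9$, Lemma 4.1 applies.

The resulting $f$ is a continuous selection of $O(T^3)$ affine functions. Proposition 2.1 gives it an encoding of length $n^{O(1)}$. Append $\lceil\log_2T\rceil$ tests that separate the points $x_i$, by binary search along a direction on which their projections are distinct. The encoding now agrees with the reports and has length at most $n^C$ for an absolute constant $C$. The algorithm fails on this function. ∎

**Remark 4.1.** The dependence on $D$ in Theorem 3.1 cannot be removed. Take the function from (a) with $T\le\min\{D/2,\,2^{s-2}-1\}$. Number the plateaus in order of first appearance, and then the other intervals. Let the first $s-1$ tests spell the number of the interval containing $z(x)$. Each test changes value at most $2T\le D$ times along a line, and the code of $x_i$ is known when it is queried. So $\Omega(\min\{D,2^s\})$ coded queries are necessary.

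## 5 An enhanced algorithm and the smooth rate for abs-smooth programs

The hard functions of Section 4 consult large tables. We now consider straight-line programs in the abs-smooth form of [14]:
$$z_j(x)=\varphi_j\big(x,|z_1(x)|,\dots,|z_{j-1}(x)|\big)\quad(1\le j\le s+1),\qquad f=z_{s+1}.\tag{5.1}$$
A binary maximum or minimum costs one absolute value. In this section, queries return only $f(x)$ and an arbitrary $g(x)\in\partial f(x)$.

**Assumption 5.1.** For some $M\ge2$, every $\nabla\varphi_j$ has norm at most $M$ and is $M$-Lipschitz. Put $B=(1+M)^{s+1}$.

These functions are semismooth, and semismoothness is the classical reason why line searches terminate [16]. The following quantitative version shows that, around any fixed point, each absolute value causes trouble on only a limited range of scales.

**Lemma 5.1.** If $\|y-p\|\le h$ and $g\in\partial f(y)$, then
$$|f(y)-f(p)-\langle g,y-p\rangle|\le B^3h^2+2B\sum_{j\le s:\ |z_j(p)|\le Bh}|z_j(p)|.$$

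*Proof.* Induction on $j$ gives
$$h+\sum_{i\le j}|z_i(y)-z_i(p)|\le(1+M)^jh\le Bh.$$
For a Lipschitz function $F$, put
$$E(F)=\max_{\xi\in\partial F(y)}|F(y)-F(p)-\langle\xi,y-p\rangle|.$$
Let $\zeta_j=|z_j(p)|$ if $|z_j(p)|\le Bh$, and $\zeta_j=0$ otherwise.

By the chain rule [23, Theorem 2.3.9], $\partial|z_j|(y)$ lies in the convex hull of the vectors $\sigma\xi$ with $\xi\in\partial z_j(y)$, $|\sigma|\le1$ and $\sigma z_j(y)=|z_j(y)|$. For such a vector,
$$|z_j(y)|-|z_j(p)|-\langle\sigma\xi,y-p\rangle
=\sigma\big(z_j(y)-z_j(p)-\langle\xi,y-p\rangle\big)+\big(\sigma z_j(p)-|z_j(p)|\big).$$
If $|z_j(p)|>Bh$, then $z_j(y)$ and $z_j(p)$ have the same nonzero sign, and the last bracket vanishes. In all cases $E(|z_j|)\le E(z_j)+2\zeta_j$.

Put $R=B^2h^2/2+2\sum_{j\le s}\zeta_j$. The chain rule and Taylor's formula for $\varphi_j$ give
$$E(z_j)\le\tfrac M2B^2h^2+M\sum_{i<j}E(|z_i|)\le M\Big(R+\sum_{i<j}E(z_i)\Big).$$
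Hence $R+\sum_{i\le j}E(z_i)\le(1+M)^jR$, and $E(f)\le BR$. ∎

**Proposition 5.1.** For the program (5.1), plain bisection finds a hit in $O(s\ell)$ queries, where
$$\ell=s\log M+\log^+\frac{1+\delta}{\epsilon}.$$

*Proof.* Suppose bisection produces $I_0\supset\dots\supset I_m$ without a hit. Fix $t\in I_m$ and let $p=x-td$.

Consider $I_k=[a,b]$, of length $h=\delta2^{-k}$. Apply Lemma 5.1 with $y$ at each endpoint. Since neither endpoint is a hit and the slope is positive,
$$0<\big(\psi(b)-\psi(t)\big)+\big(\psi(t)-\psi(a)\big)\le-ch+2B^3h^2+4B\sum_{|z_j(p)|\le Bh}|z_j(p)|.$$
So either $h\ge c/(4B^3)$, or some $j\le s$ satisfies
$$\frac{ch}{8sB}\le|z_j(p)|\le Bh.$$
The first alternative holds for $O(\log^+(B^3\delta/c))$ values of $k$. Since $p$ does not depend on $k$, each $j$ satisfies the second for $O(\log^+(sB^2/c))$ values of $k$. Thus $m=O(s\ell)$. ∎

We next reduce the number of searches. Let $\gamma_j(x)$ be the partial gradient of $\varphi_j$ in its first argument, taken at the arguments in (5.1). Put
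$$V(x)=\operatorname{span}\{\gamma_1(x),\dots,\gamma_{s+1}(x)\}.$$
Call $\Lambda$ a *curvature bound* if
$$\operatorname{dist}(g,V(x))\le\Lambda\|y-x\|\quad\text{for all }x,y\text{ and }g\in\partial f(y).$$

One always exists. The chain rule gives $g=\sum_j\lambda_j\gamma_j(y)$ with $\|\lambda\|_1\le B$, and each $\gamma_j$ is $MB$-Lipschitz. So $\Lambda=MB^2$ works.

Often $\Lambda$ is much smaller. Suppose the absolute values enter each $\varphi_j$ linearly with constant coefficients, as in sums of nested maxima and minima of smooth functions. Then all branch gradients at $x$ lie in $V(x)$, and $\partial f(y)$ lies in the convex hull of the branch gradients at $y$. In this case the common smoothness constant $L_\Theta$ of the branches, assumed in [1], is a curvature bound.

**Algorithm 4 (direction search by space dilation).** Given $x$ and an integer $T$, put $\alpha=T^{-1/2}$, $u_1=0$ and $H_1=I$. For $k=1,\dots,T$:

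1. Set $d_k=u_k/\|u_k\|$, or a fixed unit vector if $u_k=0$. If $f(x-\delta d_k)\le f(x)-c\delta$, return $d_k$.
2. Find a hit, with subgradient $g_k$. If $\|g_k\|\le\epsilon$, declare $x$ stationary and stop.
3. Put $a_k=g_k-3cd_k$ and $\hat a_k=a_k/(a_k^\top H_k^{-1}a_k)^{1/2}$. Update
$$u_{k+1}=u_k+\alpha H_k^{-1}\hat a_k,\qquad H_{k+1}=H_k+\alpha\,\hat a_k\hat a_k^\top.$$

If the loop ends, declare $x$ stationary.

**Lemma 5.2.** Suppose $\partial_\delta f(x)$ lies within distance $c$ of a subspace $V$ of dimension at most $r$, where $r\ge1$. Let $T=\lceil C_0r^2\log^2(2rG/\epsilon)\rceil$ for a sufficiently large absolute constant $C_0$. If Algorithm 4 declares $x$ stationary, then the convex hull of the $g_k$ contains a vector of norm at most $\epsilon$.

*Proof.* Suppose not. Then all $T$ steps were performed, and some unit vector $w$ satisfies $\langle g_k,w\rangle\ge\epsilon$ for every $k$. The definition of a hit gives $\langle a_k,u_k\rangle\le0$. Hence
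$$\langle a_k,w-u_k\rangle\ge\epsilon-3c\ge\epsilon/2.\tag{5.2}$$

Put $E_k=(w-u_k)^\top H_k(w-u_k)$ and $m_k=\langle\hat a_k,w-u_k\rangle$. Then $E_1=1$ and $0\le m_k\le\sqrt{E_k}$. Expanding the updates gives
$$E_{k+1}=E_k-2\alpha m_k+\alpha^2+\alpha(m_k-\alpha)^2.$$
If $E_k\le4$, then $(m_k-\alpha)^2\le2m_k+\alpha^2$, so $E_{k+1}\le E_k+2\alpha^2$. By induction $E_k\le3$ and $m_k\le2$ throughout.

It follows from (5.2) that $(a_k^\top H_k^{-1}a_k)^{1/2}\ge\epsilon/4$. Since $\|a_k\|\le2G$ and $\operatorname{dist}(a_k,V)\le4c=\epsilon/8$, we get
$$\|\hat a_k\|\le8G/\epsilon,\qquad\operatorname{dist}(\hat a_k,V)\le1/2.$$

Each update multiplies the determinant by $1+\alpha$, so $\log\det H_{T+1}\ge\sqrt T/2$. On the other hand, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Take the blocks on $V$ and $V^\perp$. Bound the first by its largest eigenvalue, and the second by $\log\det(I+X)\le\operatorname{tr}X$. This gives
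$$\frac{\sqrt T}2\le r\log\Big(1+\frac{64\sqrt T\,G^2}{\epsilon^2}\Big)+\frac{\sqrt T}4,$$
which is false for the chosen $T$. ∎

**Theorem 5.1.** Let $f$ be computed by an unknown program (5.1) satisfying Assumption 5.1. A deterministic algorithm that sees only values and Clarke subgradients finds a $(\delta,\epsilon)$-stationary point in
$$O\!\left(s\ell\,\frac{\Delta G^2}{\delta\epsilon^3}\right)$$
queries. If $\Lambda$ is a curvature bound and $\Lambda\delta\le\epsilon/32$, then
$$O\!\left(s^3\ell\,\log^2\!\Big(\frac{2sG}\epsilon\Big)\,\frac{\Delta}{\delta\epsilon}\right)$$
queries suffice. In particular, for $\delta=\epsilon/(32\Lambda)$ the number of queries is $\tilde O(s^4\Lambda\Delta/\epsilon^2)$.

*Proof.* The first bound follows from Propositions 5.1 and A.1.

For the second, run Algorithm 4 with plain bisection and $r=s+1$. Whenever it returns a direction $d$, move to $x-\delta d$ and run it again. There are at most $32\Delta/(\delta\epsilon)$ moves. At every $x$, the set $\partial_\delta f(x)$ lies within $\Lambda\delta\le c$ of $V(x)$, so the final declaration is correct by Lemma 5.2. Each run makes at most $T$ searches of $O(s\ell)$ queries. ∎

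The factor $\Lambda\Delta/\epsilon^2$ cannot be improved in general. If $\nabla f$ is $\Lambda$-Lipschitz, then an $(\epsilon/(32\Lambda),\epsilon)$-stationary point has $\|\nabla f\|\le2\epsilon$. Finding such a point takes $\Omega(\Lambda\Delta/\epsilon^2)$ queries in high dimension [22].

## 6 Conclusion

Recording branch codes can reduce the deterministic cost of nonsmooth nonconvex optimization from the number of branches to its logarithm. The gain comes from the order of the bits, and it disappears if codes are used only as names. For abs-smooth programs, a polynomial dependence on the number of operators is available without codes, together with the smooth rate.

The separation concerns deterministic methods, since randomized methods need only $O(N)$ queries without codes. Its optimality is proved at constant accuracy. The best joint dependence on $s$, $D$, $\delta$ and $\epsilon$ remains open, and we do not claim that the powers of $s$ in Proposition 3.2 and Theorem 5.1 are optimal.

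## Appendix A Auxiliary result

The following argument is standard [3, 4, 17].

**Proposition A.1.** If Step 4 always finds a hit, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point after $O(N)$ passes through Step 3.

*Proof.* We always have $v\in\partial_\delta f(x)$, so the output is stationary. Each move lowers $f$ by at least $c\delta$, so there are at most $32\Delta/(\delta\epsilon)$ moves.

Let $g$ be the subgradient at a hit. Since $\|v\|>\epsilon$, we have $\langle g,v\rangle\le3c\|v\|\le\|v\|^2/2$. With $\lambda=\|v\|^2/(8G^2)\in[0,1]$,
$$\|v+\lambda(g-v)\|^2\le\|v\|^2-\lambda\|v\|^2+4G^2\lambda^2=\|v\|^2\Big(1-\frac{\|v\|^2}{16G^2}\Big).$$
Thus Step 4 either makes $v$ zero or increases $\|v\|^{-2}$ by at least $1/(16G^2)$. It is executed $O(G^2/\epsilon^2)$ times at each $x$. ∎
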